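# Higher normals and the topology of viable solutions on smooth manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an upper semicontinuous differential inclusion with compact convex values on a finite-dimensional smooth manifold, and an arbitrary closed set in which solutions cannot escape to infinity in finite time. We attach a Morse index to normal covectors, the Fréchet normals being those of index zero. The Hamiltonian inequality of viability theory holds for all normals of index at most $k$ if and only if, from every initial point, the set of viable solutions is nonempty and has no reduced Čech cohomology in degrees below $k$. Thus $k=0$ is the viability theorem and $k=1$ characterizes Kneser's connectedness property. A larger cone characterizes Aronszajn's $R_\delta$ property.

Analogous criteria are proved for continuous functions. We apply them to equilibria, to a multiplier rule, and to the construction, for control-affine systems, of controls depending continuously on the initial state.

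*2020 Mathematics Subject Classification.* 34A60, 49J52, 93D15, 35A27.

## 1. Introduction

We are concerned with the solutions of a differential inclusion
$$\dot c(t)\in F(c(t)) \tag{1.1}$$
that start at a given point and remain in a closed subset $S$ of a smooth manifold. Such solutions are called *viable*. When $F$ is upper semicontinuous with compact convex values, their existence is decided by the inequality
$$h(m,p):=\min_{v\in F(m)}\langle p,v\rangle\le 0, \tag{1.2}$$
imposed on the Fréchet normals $p$ to $S$. Ledyaev and Zhu [22] established this criterion on manifolds and used it to study Hamilton–Jacobi equations. Many questions, however, depend on more than existence.

A first example is the structure of the solution set. Without constraints it is connected, by Kneser's theorem. By Aronszajn's theorem it is even an $R_\delta$, that is, the intersection of a decreasing sequence of compact absolute retracts [1, 14]. Now take the planar vector field $(1,2\sqrt{|y|})$ and
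$$S=\{y=0\}\cup\{x\ge0,\ y=x^2\}.$$
The field is tangent to $S$, even in Clarke's sense, but exactly two viable solutions leave the origin.

A second example concerns equilibria. The union of two externally tangent circles has Euler characteristic $-1$. It nevertheless carries a continuous unit tangent field, so (1.2) does not force a zero.

A third example, one of the motivations of [22], is stabilization. A control Lyapunov function that decreases in the sense of its Fréchet subgradients yields a discontinuous feedback [9]. Requiring decrease in the sense of Clarke's gradient amounts to requiring a smooth control Lyapunov function [25]. This excludes even the nonholonomic integrator, although that system can be stabilized continuously once time is allowed to enter the feedback [12].

We show that what is missing in each case is a family of normals. A covector $dg(s)$ is a Fréchet normal when the part of $S$ near $s$ on which $g>g(s)$ is empty. We call it a normal of index $j+1$ when this part has cohomology in degree $j$ arbitrarily near $s$. Let $N_k$ be the cone of normals of index at most $k$. Let $N_{\rm top}$ be the larger cone obtained by allowing all indices and all coefficient groups, including nonabelian ones in degree one.

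Our main results, Theorems 4.2 and 4.5, are the following equivalences. They hold for every closed $S$, provided that viable solutions cannot escape to infinity in finite time.

| (1.2) holds on | if and only if every set of viable solutions is |
|---|---|
| $N_0$ | nonempty (the classical theorem) |
| $N_1$ | nonempty and connected |
| $N_k$ | nonempty, with no reduced cohomology in degrees below $k$ |
| $N_{\rm top}$ | an $R_\delta$ |

The last condition also holds exactly when viable solutions can be selected approximately in a way that is continuous in the initial point.

The first row is due to Nagumo and, for inclusions, to Haddad [15]. For the remaining rows, earlier work gives sufficient conditions on special classes of sets. These include convex sets, proximate retracts (Plaskacz [24]), and epi-Lipschitz and regular sets under Clarke tangency (Bader and Kryszewski [3]); see the survey [21]. Some of that work covers measurable time dependence and Banach spaces, which we do not consider. We know of no earlier infinitesimal criterion for connectedness or the $R_\delta$ property that is necessary and sufficient on arbitrary closed sets. A discrete precursor is the work of Belton et al. [4], who relate links of vertices in cubical complexes to spaces of directed paths.

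The cones $N_k$ have an established counterpart. Up to sign and closure they are the truncated microsupports of Kashiwara, Monteiro Fernandes and Schapira [18], which refine the microsupport of [19]. Vichery [28] used the microsupport to define a homological subdifferential. We borrow from [18] the idea of examining the support of a cohomology class of lowest degree. The new step is to do this on the space of solutions and to apply the classical viability theorem to that support.

Section 2 fixes notation and states the results we quote. Section 3 introduces higher normals and subgradients. The main theorems are proved in Section 4, and their versions for continuous functions in Section 5. Section 6 treats equilibria, a multiplier rule and feedback.

## 2. Preliminaries and notation

Throughout, $M$ is a second countable $C^\infty$ manifold of dimension $n\ge1$ without boundary. For convenience we regard it as a closed submanifold of some $\mathbb R^d$. The multifunction $F$ has nonempty compact convex values $F(m)\subset T_m(M)$. It is upper semicontinuous, that is, locally bounded with closed graph. Hence $h$ is lower semicontinuous on $T^*(M)$. Solutions of (1.1) are locally absolutely continuous curves.

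For a closed set $S$, the Fréchet normal cone $N_F(s;S)$ consists of the covectors $dg(s)$, where $g\in C^1(M)$ has a local maximum on $S$ at $s$.

**Theorem 2.1** (Viability theorem [22, Corollary 6.13], [11, Chapter 4]). *Let $A$ be a relatively closed subset of an open set in $M$. Every point of $A$ is the initial point of a solution that stays in $A$ for some positive time if and only if $h(m,p)\le0$ for all $m\in A$ and $p\in N_F(m;A)$.*

We impose the following condition on $F$ and $S$.

**Assumption (H).** For each compact $K\subset S$ and each $T>0$, some compact set contains all solutions $c:[0,\tau]\to S$ with $\tau\le T$ and $c(0)\in K$.

It holds if $S$ is compact, or if $F$ has linear growth in a complete Riemannian metric.

Let $E=C([0,\infty),\mathbb R^d)$, with uniform convergence on bounded intervals. Let $\mathcal P\subset E$ be the set of solutions with values in $S$, and put
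$$e(c)=c(0),\qquad \mathcal P(m)=e^{-1}(m),\qquad (\theta_tc)(\tau)=c(t+\tau).$$
Under (H), the compactness theorem for trajectories [2, 11] shows that $e:\mathcal P\to S$ is proper. Thus $\mathcal P$ is locally compact, and every neighborhood of $\mathcal P(m)$ contains the preimage of a neighborhood of $m$.

We next recall some topology; see [6, 23]. Let $G$ be a nontrivial discrete group. A *class of degree $j$ over $G$* on a metrizable space $X$ is an element of the Čech cohomology $H^j(X;G)$, where $G$ must be abelian if $j\ge2$. Equivalently, it is a homotopy class of maps into the Eilenberg–MacLane space $K(G,j)$, which can be taken to be an absolute neighborhood retract (ANR).

A class is *trivial* if it is represented by a constant map. In degree zero, classes are locally constant functions and the trivial ones are the constants. In degree one, classes are principal $G$-bundles up to isomorphism.

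We call $X$ *acyclic below degree $k$ over $G$* if it is nonempty and all its classes of degree less than $k$ over $G$ are trivial. For $k=0$ this means nonempty, and for $k=1$ nonempty and connected. We call $X$ *totally acyclic* if it is nonempty and all its classes, over all groups, are trivial.

**Lemma 2.2.** (a) *Homotopic maps induce the same pull-back of classes.*

(b) *A class on a closed set $K\subset X$ extends to a neighborhood of $K$. A class on $X$ that is trivial on $K$ is trivial on a neighborhood of $K$. In particular, every class is locally trivial.*

(c) (Vietoris–Begle) *Let $q:X\to Y$ be a proper map of locally compact metrizable spaces whose fibers are acyclic below degree $j$ over $G$. Then $q^*$ is injective on classes of degree $j$ over $G$, and its image consists of the classes that are trivial on every fiber.*

*Proof.* These facts are standard. Part (a) is immediate, and (b) is the extension property of an ANR.

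Part (c) for $j=0$ holds because $q$ is a quotient map. For abelian $G$ and $j\ge1$, the Leray spectral sequence gives an exact sequence
$$0\to H^j(Y;G)\to H^j(X;G)\to H^0(Y;R^jq_*G),$$
and the stalks of $R^jq_*G$ are the groups $H^j$ of the fibers.

For $j=1$ and arbitrary $G$, the fibers are connected. A bundle that is trivial on each fiber is, by (b), trivial over the preimage of a neighborhood of each point. Its sections over the fibers therefore form a bundle on $Y$. This construction is inverse to $q^*$. $\square$

**Lemma 2.3.** *Let $Y$ be a metrizable space of finite dimension and $C$ a convex subset of a Fréchet space. Let $\Phi$ be an upper semicontinuous multifunction from $Y$ to $C$ with compact, totally acyclic values. Then each open neighborhood of the graph of $\Phi$ contains the graph of a continuous map $Y\to C$.*

*Proof.* The graph approximation theorem [20, 27] gives this conclusion if each value $X$ has the following property for every $i$. Each neighborhood $O$ of $X$ contains a neighborhood $O'$ such that all maps of spheres of dimension at most $i$ into $O'$ are null-homotopic in $O$.

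To verify this, take $O$ open and connected, and consider its Whitehead tower $O_i\to\dots\to O_0=O$. Here $O_l$ is $l$-connected and is the homotopy fiber of a map $O_{l-1}\to K(\pi_l(O),l)$. Since $X$ is totally acyclic, the inclusion $X\to O$ lifts up to homotopy to $O_i$. These spaces have the homotopy type of ANRs, so the lift and the homotopy extend to a neighborhood $O'$. Thus $O'\to O$ factors up to homotopy through an $i$-connected space. $\square$

Finally, we use Hyman's theorem [17]: a nonempty compact subset of a metric ANR is an $R_\delta$ if and only if it is contractible in each of its neighborhoods. By Lemma 2.2, an $R_\delta$ is totally acyclic.

## 3. Higher normals and subgradients on manifolds

Fix a nonzero abelian group $\Lambda$. Acyclicity is understood over $\Lambda$ unless another group is named.

**Definition 3.1.** Let $S\subset M$ be closed, $s\in S$ and $g\in C^1(M)$. For an open neighborhood $U$ of $s$ put
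$$S_g(U):=\{m\in S\cap U: g(m)>g(s)\}.$$
A class on $S_g(U)$ *persists* if it is nontrivial on $S_g(U')$ for every neighborhood $U'\subset U$ of $s$.

We say that $g$ is *critical of index $0$* at $s$ if some $S_g(U)$ is empty. It is *critical of index $j+1$ over $G$* if some $S_g(U)$ carries a persistent class of degree $j$ over $G$. For $0\le k\le\infty$ define
$$N_k(s;S):=\{dg(s): g\text{ is critical at }s\text{ of some index}\le k\text{ over }\Lambda\},$$
$$N_{\rm top}(s;S):=\{dg(s): g\text{ is critical at }s\text{ of some index over some group}\}.$$
The limiting cone $\bar N_k(s;S)$ consists of the limits of $p_i\in N_k(s_i;S)$ with $s_i\to s$ in $S$.

**Remark 3.2.** (a) We have $N_F=N_0\subset N_1\subset\dots\subset N_\infty\subset N_{\rm top}$. Suppose that $S$ is a submanifold and that $g|_S$ has a nondegenerate critical point whose Hessian has $k$ positive eigenvalues. Then $g$ is critical of index $k$.

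(b) A locally closed subset of $\mathbb R^n$ has no cohomology in degrees $\ge n$. Hence $N_n=N_\infty$.

(c) Let $\Lambda$ be a field and $M$ real analytic. By [18, Proposition 3.2], the cones $-\bar N_k(s;S)$ are the fibers of the truncated microsupport $SS_k(\Lambda_S)$. We do not use this identification.

**Example 3.3.** Let $S=\{y=|x|\}\subset\mathbb R^2$ and $s=0$. If $|p_1|>|p_2|$, any $g$ with $dg(0)=p$ is strictly monotone along $S$ near $0$ and is not critical. If $p_2\ge|p_1|$, the function $\langle p,\cdot\rangle+|\cdot|^2$ increases along both branches and is critical of index one. Thus
$$N_0=\{p_2\le-|p_1|\},\qquad N_1=N_{\rm top}=\{|p_2|\ge|p_1|\},$$
whereas Clarke's normal cone is the whole plane. In the first example of the introduction, on the other hand, $dx$ belongs to $N_1(0;S)$ and is not a Clarke normal.

The following lemma is a convenient way to exclude covectors.

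**Lemma 3.4.** *Suppose there are a neighborhood $U_0$ of $s$, numbers $t_0,\gamma>0$ and a continuous map $\Phi:(S\cap U_0)\times[0,t_0]\to S$ with*
$$\Phi(m,0)=m,\qquad g(\Phi(m,t))\ge g(m)+\gamma t.$$
*Then $g$ is not critical at $s$ of any index over any group.*

*Proof.* Given $U$, decrease $t_0$ and then $U_0$ so that $\Phi$ has values in $U$ and $g>g(s)-\gamma t_0$ on $U_0$. Then $\Phi(\cdot,t_0)$ maps $S\cap U_0$ into $S_g(U)$, which is therefore nonempty.

Let $b$ be a class on $S_g(U)$. Its pull-back by $\Phi(\cdot,t_0)$ is trivial on $S\cap U'$ for a small neighborhood $U'$ of $s$. On $S_g(U')$ the map $\Phi$ is a homotopy, within $S_g(U)$, from the inclusion to $\Phi(\cdot,t_0)$. So $b$ is trivial on $S_g(U')$. $\square$

In particular, no nonzero covector is a normal at an interior point of $S$.

Following [5], we call $S$ an *L-retract near $s$* if, in a chart, there is a continuous map $r$ from a neighborhood of $s$ into $S$ with $|r(y)-y|\le L\,d_S(y)$ for some constant $L$. Convex, prox-regular and epi-Lipschitz sets have this property, as do Lipschitz neighborhood retracts.

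**Proposition 3.5.** *If $S$ is an L-retract near $s$, then $N_{\rm top}(s;S)$ is contained in Clarke's normal cone.*

*Proof.* If $dg(s)$ is not a Clarke normal, there is a Clarke tangent vector $v$ with $\langle dg(s),v\rangle>0$. We have $d_S(y+tv)/t\to0$ as $y\to s$ in $S$ and $t\downarrow0$. Hence $\Phi(y,t):=r(y+tv)=y+tv+o(t)$ in the same limit, and Lemma 3.4 applies. $\square$

**Definition 3.6.** Let $V:M\to\mathbb R$ be continuous. Define $\partial_kV(m)$ and $\partial_{\rm top}V(m)$ as in Definition 3.1, with $S_g(U)$ replaced by the open set
$$V_g(U):=\{y\in U: V(y)-g(y)<V(m)-g(m)\}.$$

Thus $\partial_0V$ is the Fréchet subdifferential.

**Proposition 3.7.** *We have $p\in\partial_kV(m)$ if and only if $(p,-1)\in N_k((m,V(m));\operatorname{epi}V)$. The same holds for $\partial_{\rm top}$ and $N_{\rm top}$.*

*Proof.* Let $\hat g\in C^1(M\times\mathbb R)$ have differential $(p,-1)$ at $(m,V(m))$. By the implicit function theorem, $\{\hat g>\hat g(m,V(m))\}$ is locally of the form $\{r<g(y)\}$, where $g(m)=V(m)$ and $dg(m)=p$. Every such $g$ arises in this way, from $\hat g(y,r)=g(y)-r$.

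Take small product neighborhoods $U\times I$ with $V(U)\cup g(U)\subset I$. The sets of Definition 3.1 are then
$$\{(y,r):y\in U,\ V(y)\le r<g(y)\}.$$
Projection onto $V_g(U)$ is a homotopy equivalence compatible with restriction. $\square$

## 4. Differential inclusions on manifolds: the topology of viable solutions

Call $(s,g)$, with $s\in S$ and $g\in C^1(M)$, an *outward pair* if $h(s,dg(s))>0$. The inequality (1.2) on $N_k$ says that no outward pair is critical of index at most $k$.

**Lemma 4.1.** *Let $(s,g)$ be an outward pair and $U$ a neighborhood of $s$. There are a neighborhood $U_1\subset U$ of $s$ and $t_1,\gamma>0$ such that every solution starting in $U_1$ satisfies*
$$c(t)\in U,\qquad g(c(t))\ge g(c(0))+\gamma t\qquad(0\le t\le t_1).$$

*Proof.* By lower semicontinuity, $h(m,dg(m))\ge\gamma$ near $s$ for some $\gamma>0$. Since $F$ is locally bounded, solutions starting close to $s$ stay in that region for a uniform time. $\square$

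### 4.1. Connectedness and acyclicity

**Theorem 4.2.** *Let $S$ be closed, let (H) hold, and let $0\le k\le\infty$. The following are equivalent:*

(i.) *$\mathcal P(m)$ is acyclic below degree $k$ for every $m\in S$.*

(ii.) *$h(m,p)\le0$ for all $m\in S$ and $p\in N_k(m;S)$.*

(iii.) *$h(m,p)\le0$ for all $m\in S$ and $p\in\bar N_k(m;S)$.*

The proof advances one degree at a time, by means of the next proposition.

**Proposition 4.3.** *Let (H) hold, let $j\ge0$, and suppose that every $\mathcal P(m)$, $m\in S$, is acyclic below degree $j$ over $G$. All classes below have degree $j$ and coefficients in $G$.*

(a) *If all classes on $\mathcal P(s)$ are trivial and $(s,g)$ is outward, then $g$ is not critical of index $j+1$ over $G$ at $s$.*

(b) *If some $\mathcal P(m)$ carries a nontrivial class, then some outward pair is critical of index $j+1$ over $G$.*

*Proof.* (a) Let $b$ be a class on $S_g(U)$. Take $U_1,t_1,\gamma$ from Lemma 4.1, and decrease $U_1$ so that $g>g(s)-\gamma t_1$ on it. Then $e\circ\theta_{t_1}$ maps all of $e^{-1}(S\cap U_1)$ into $S_g(U)$.

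The class $(e\circ\theta_{t_1})^*b$ is trivial on $\mathcal P(s)$. By Lemma 2.2(b) and properness, it is trivial on $e^{-1}(S\cap U_2)$ for some neighborhood $U_2\subset U_1$ of $s$.

On $e^{-1}(S_g(U_2))$, the maps $e\circ\theta_t$, $0\le t\le t_1$, form a homotopy with values in $S_g(U)$. Hence $e^*b$ is trivial there. By the injectivity in Lemma 2.2(c), $b$ is trivial on $S_g(U_2)$.

(b) Let $a$ be a nontrivial class on $\mathcal P(m)$.

*Step 1. We move to a point at which the class disappears immediately.* For $c\in\mathcal P(m)$ and $t\ge0$ put
$$\mathcal P[c,t]:=\{c'\in\mathcal P: c'=c\text{ on }[0,t]\}.$$
Since solutions can be concatenated, $\theta_t$ maps this compact set homeomorphically onto $\mathcal P(c(t))$. Let
$$\mathcal D:=\{(c,t)\in\mathcal P(m)\times[0,\infty): a\text{ is nontrivial on }\mathcal P[c,t]\}.$$
This set contains $\mathcal P(m)\times\{0\}$. We claim that it is compact.

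If $(c_i,t_i)\to(c,t)$ and $c_i'\in\mathcal P[c_i,t_i]$, every cluster point of $(c_i')$ lies in $\mathcal P[c,t]$. So each neighborhood of $\mathcal P[c,t]$ eventually contains $\mathcal P[c_i,t_i]$. By Lemma 2.2(b), $\mathcal D$ is closed. If instead $c_i\to c$ and $t_i\to\infty$, the sets $\mathcal P[c_i,t_i]$ shrink to the point $c$, near which $a$ is trivial. So $t$ is bounded on $\mathcal D$, and the claim follows.

Choose $(c_0,t_0)\in\mathcal D$ with $t_0$ maximal. Replace $m$ by $c_0(t_0)$, and replace $a$ by its restriction to $\mathcal P[c_0,t_0]$, transported by $\theta_{t_0}$. The new class is nontrivial on $\mathcal P(m)$, and by maximality
$$a\text{ is trivial on }\mathcal P[c,t]\quad\text{for all }c\in\mathcal P(m),\ t>0. \tag{4.1}$$

*Step 2. The support of the class is not viable.* Extend $a$ to $e^{-1}(S\cap\Omega)$ for an open neighborhood $\Omega$ of $m$, and set
$$A:=\{y\in S\cap\Omega: a\text{ is nontrivial on }\mathcal P(y)\}.$$
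Then $m\in A$. By Lemma 2.2(b) and properness, $A$ is closed in $\Omega$.

Choose $\delta>0$ so that all curves in $\mathcal P(m)$ stay in $\Omega$ on $[0,\delta]$. For $0\le t\le\delta$, the map $\theta_t:\mathcal P(m)\to e^{-1}(S\cap\Omega)$ is homotopic to the inclusion. Therefore $\theta_t^*a=a$ on $\mathcal P(m)$. Restricting this equality to $\mathcal P[c,t]$ and using (4.1), we find that $a$ is trivial on $\mathcal P(c(t))$. That is,
$$c(t)\notin A\qquad\text{for all }c\in\mathcal P(m),\ 0<t\le\delta.$$

All the sets $\mathcal P(y)$ are nonempty, so any solution in $S$ on a compact interval extends to an element of $\mathcal P$. Thus no solution from $m$ stays in $A$ for a positive time. Theorem 2.1 now gives an outward pair $(s,g)$ such that $s\in A$ and $g$ has a local maximum on $A$ at $s$.

*Step 3. The class descends to a persistent class.* Choose a neighborhood $U\subset\Omega$ of $s$ with $S_g(U)\cap A=\emptyset$. Then $a$ is trivial on every fiber over $S_g(U)$. By Lemma 2.2(c), $a=e^*b$ on $e^{-1}(S_g(U))$ for some class $b$ on $S_g(U)$.

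Suppose that $b$ is trivial on $S_g(U')$ for some neighborhood $U'\subset U$ of $s$. Apply Lemma 4.1 to $U'$. The maps $\theta_t$, $0\le t\le t_1$, send $\mathcal P(s)$ into $e^{-1}(S\cap U')$, and $\theta_{t_1}$ sends it into $e^{-1}(S_g(U'))$. Hence on $\mathcal P(s)$ the class
$$a=\theta_{t_1}^*a=\theta_{t_1}^*e^*b$$
is trivial. This contradicts $s\in A$. So $b$ persists. $\square$

*Proof of Theorem 4.2.* Conditions (ii.) and (iii.) are equivalent because $h$ is lower semicontinuous.

For $k=0$, the equivalence of (i.) and (ii.) is Theorem 2.1, since under (H) local viable solutions can be continued to $[0,\infty)$.

Assume the equivalence for some finite $k$. Either condition at level $k+1$ then implies both conditions at level $k$, so Proposition 4.3 applies with $j=k$ and $G=\Lambda$. Part (a) shows that (i.) implies (ii.) at level $k+1$, and part (b) gives the converse. The case $k=\infty$ follows from the finite cases. $\square$

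Remark 3.2(b) gives a consequence in which no normals appear.

**Corollary 4.4.** *Under (H), if all the sets $\mathcal P(m)$ are acyclic below degree $n=\dim M$, then they are acyclic in all degrees.*

### 4.2. The $R_\delta$ property and continuous selections

**Theorem 4.5.** *Let $S$ be closed and let (H) hold. The following are equivalent:*

(i.) *$\mathcal P(m)$ is an $R_\delta$ for every $m\in S$.*

(ii.) *$\mathcal P(m)$ is totally acyclic for every $m\in S$.*

(iii.) *$h(m,p)\le0$ for all $m\in S$ and $p\in N_{\rm top}(m;S)$.*

(iv.) *Every open neighborhood in $S\times E$ of $\Gamma:=\{(m,c):c\in\mathcal P(m)\}$ contains the graph of a continuous map $\sigma:S\to E$.*

*Proof.* Conditions (ii.) and (iii.) are equivalent by the induction in Theorem 4.2, carried out over every group. Hyman's theorem shows that (i.) implies (ii.), and Lemma 2.3 shows that (ii.) implies (iv.).

(iv.) implies (i.) We use the concatenation homotopy familiar from proofs of Aronszajn's theorem [14]. Fix $m$ and put $X=\mathcal P(m)$. This set is nonempty, since otherwise $(S\setminus\{m\})\times E$ would be a neighborhood of $\Gamma$ containing no graph.

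Let $O$ be an open neighborhood of $X$ in $E$. By compactness there is $T$ such that every path agreeing on $[0,T]$ with an element of $X$ belongs to $O$.

For $c,\xi\in E$, let $c*_t\xi$ be the path equal to $c(\tau)$ for $\tau\le t$ and to $c(t)+\xi(\tau-t)-\xi(0)$ for $\tau\ge t$. Define
$$Z:=\{(y,\xi)\in S\times E:\ c*_t\xi\in O\text{ whenever }c\in X,\ t\in[0,T],\ c(t)=y\}.$$
This set is open because $X\times[0,T]$ is compact, and it contains $\Gamma$. Choose a continuous $\sigma$ with graph in $Z$. Then
$$\Theta(c,t):=c*_t\sigma(c(t)),\qquad c\in X,\ 0\le t\le T,$$
is a homotopy in $O$ that starts at a constant map. The path $\Theta(c,T)$ agrees with $c$ on $[0,T]$, so the segment joining it to $c$ also lies in $O$. Thus $X$ is contractible in $O$, and Hyman's theorem applies. $\square$

Proposition 3.5 turns this into a sufficient condition of the traditional kind.

**Corollary 4.6.** *Let (H) hold and let $S$ be an L-retract near each of its points. If $F(m)$ meets Clarke's tangent cone to $S$ at every $m\in S$, then every $\mathcal P(m)$ is an $R_\delta$.*

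**Example 4.7** (The levels are distinct). Let $X$ be a nonempty compact subset of a closed ball $B\subset\mathbb R^{n-1}$, and put
$$S=\{(t,t\xi):t\ge0,\ \xi\in X\},\qquad F\equiv\{1\}\times B.$$
Away from the vertex, motion along the rays is a continuous family of viable solutions. By Lemmas 4.1 and 3.4, no outward pair there is critical.

At the vertex, outward pairs exist, and for each of them the sets $S_g(U)$ can be taken of the form $(0,\varepsilon)\times X$. Hence all viable solution sets are acyclic below degree $k$ if and only if $X$ is.

For a $k$-sphere $X$, level $k$ holds and level $k+1$ fails. For an acyclic polyhedron $X$ that is not simply connected, all solution sets are acyclic, but they are not all $R_\delta$ sets.

## 5. Monotonicity and Hamilton–Jacobi inequalities

Let $V,W:M\to\mathbb R$ be continuous. For $r\ge V(m)$, let $\mathcal M(m,r)$ be the set of solutions of (1.1) with $c(0)=m$ and
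$$V(c(t))+\int_0^tW(c(\tau))\,d\tau\le r\qquad\text{for all }t\ge0.$$
These sets increase with $r$. Projection to $M$ identifies the viable solution sets of
$$S=\operatorname{epi}V,\qquad \hat F(m,r)=F(m)\times\{-W(m)\}$$
with the sets $\mathcal M(m,r)$.

In this section we assume (H) for $\hat F$ and $\operatorname{epi}V$. This holds if $F$ satisfies (H) on all of $M$. It also holds if $W\ge0$ and $V$ has compact sublevel sets.

The next theorem requires no condition on horizontal normals to the epigraph, although $V$ need not be Lipschitz.

**Theorem 5.1.** *For $0\le k\le\infty$ the following are equivalent:*

(i.) *$\mathcal M(m,V(m))$ is acyclic below degree $k$ for every $m$.*

(ii.) *$\mathcal M(m,r)$ is acyclic below degree $k$ for every $m$ and every $r\ge V(m)$.*

(iii.) *$h(m,p)+W(m)\le0$ for all $m$ and all $p\in\partial_kV(m)$.*

*The equivalence remains true with "an $R_\delta$" in (i.) and (ii.) and $\partial_{\rm top}V$ in (iii.).*

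*Proof.* We start with an observation. Let $\Omega\subset M$ be open and $\rho\le+\infty$. Let $A\subset\operatorname{epi}V$ be a relatively closed subset of $\Omega\times(-\infty,\rho)$ such that $(y,r)\in A$ and $r\le r'<\rho$ imply $(y,r')\in A$. *If some Fréchet normal to $A$ violates (1.2) for $\hat F$, then so does a Fréchet normal of the form $(p,-1)$.*

Indeed, $A$ is the part below height $\rho$ of the epigraph of a lower semicontinuous function $\psi$ on $\Omega$. A Fréchet normal at $(y,r)$ has the form $(p,-\lambda)$ with $\lambda\ge0$, and it is also a normal at $(y,\psi(y))$. If $\lambda=0$, it is a limit of Fréchet normals with $\lambda>0$ at points tending to $(y,\psi(y))$, by [26, Theorem 8.9]. The violation passes to these normals by lower semicontinuity of the Hamiltonian. Rescaling proves the observation.

(iii.) implies (ii.) The observation with $A=\operatorname{epi}V$, together with Theorem 4.2, shows that all the sets $\mathcal M(m,r)$ are nonempty.

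Suppose that they are all acyclic below degree $j<k$ and that one carries a nontrivial class of degree $j$. Follow the proof of Proposition 4.3(b). Step 1 gives a class $a$ on some $\mathcal M(m,r_0)$.

In Step 2, choose the extension as follows. First extend $a$ to a neighborhood $O$ of $\mathcal M(m,r_0)$ in $E$. By properness and monotonicity in $r$, there are a neighborhood $\Omega$ of $m$ and $\rho>r_0$ such that $\mathcal M(y,r)\subset O$ for $y\in\Omega$ and $V(y)\le r<\rho$. Then pull $a$ back under the projection of solutions to $M$. The support is now
$$A=\{(y,r): y\in\Omega,\ V(y)\le r<\rho,\ a\text{ is nontrivial on }\mathcal M(y,r)\}.$$

A class that is nontrivial on a set is nontrivial on every larger set. So the observation applies to $A$, and the outward pair in Step 2 can be chosen with differential $(p,-1)$. By Step 3 this pair is critical of index $j+1$. Its base point is not interior to $\operatorname{epi}V$, so it lies on the graph of $V$. Proposition 3.7 now contradicts (iii.).

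(ii.) implies (i.) trivially.

(i.) implies (iii.) For $k=0$ this follows from Lemma 4.1 and Proposition 3.7. Suppose it is known at level $k$, and let (i.) hold at level $k+1$. Then (iii.), and hence (ii.), holds at level $k$. Proposition 4.3(a), applied at the points of the graph of $V$, gives (iii.) at level $k+1$.

Running these arguments over all groups proves the equivalence with "totally acyclic" and $\partial_{\rm top}V$. Theorem 4.5 then gives the last assertion. $\square$

Consider now the problem of minimizing $\ell(c(T))$, with $\ell$ continuous, over solutions with $c(t)=m$. Its value function $V(t,m)$ satisfies the Hamilton–Jacobi supersolution inequality on Fréchet subgradients; see [22, Section 7]. The higher subgradients describe the set of optimal trajectories.

**Corollary 5.2.** *Let $F$ satisfy (H) on $M$, and let the value function $V$ be continuous on $(-\infty,T]\times M$. The set of optimal trajectories from every $(t,m)$ with $t<T$ is acyclic below degree $k$ if and only if*
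$$\zeta_t+h(m,\zeta_m)\le0\qquad\text{for all }t<T,\ m\in M,\ (\zeta_t,\zeta_m)\in\partial_kV(t,m).$$

*Proof.* Apply Theorem 5.1 on $(-\infty,T)\times M$, with $W=0$ and the multifunction $(T-t)(\{1\}\times F(m))$. By the principle of optimality and the continuity of $V$, the monotone solutions are exactly the reparametrized optimal trajectories. Reparametrization is a continuous bijection between compact sets, hence a homeomorphism. $\square$

## 6. Applications

In Sections 6.1 and 6.2 we take $\Lambda=\mathbb Q$ and use the coincidence theorem of Eilenberg and Montgomery [13]. Let $X$ be a compact metric ANR and $Y$ a compact metric space. Let $q_0,q_1:Y\to X$ be continuous, with all fibers of $q_0$ acyclic. If the Lefschetz number of $(q_0^*)^{-1}q_1^*$ is nonzero, then $q_0(y)=q_1(y)$ for some $y$.

### 6.1. Equilibria

Equilibrium theorems under Clarke tangency were proved for certain Lipschitz sets in [10] and for L-retracts in [5]. By Proposition 3.5, the next result contains the finite-dimensional L-retract theorem. It makes no metric assumption on $S$.

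**Theorem 6.1.** *Let $S\subset M$ be a compact neighborhood retract with nonzero Euler characteristic. If $h(m,p)\le0$ for all $m\in S$ and $p\in N_\infty(m;S)$, then $0\in F(m)$ for some $m\in S$.*

*Proof.* By Theorem 4.2, the fibers of $e:\mathcal P\to S$ are acyclic. The map $e\circ\theta_t$ is homotopic to $e$, so the Lefschetz number of this pair is the Euler characteristic of $S$. Hence there are $c_i\in\mathcal P$ with $c_i(1/i)=c_i(0)$.

We may assume that $c_i(0)\to m$. If $0\notin F(m)$, separation gives an outward pair $(m,g)$. Lemma 4.1 then gives $g(c_i(1/i))>g(c_i(0))$ for large $i$, a contradiction. $\square$

The two tangent circles of the introduction show that $N_\infty$ cannot be replaced by the Fréchet cone or by Clarke's cone.

### 6.2. A multiplier rule

Needle variations produce maps on a cone that are continuous, but may be differentiable only at the vertex. Halkin [16] proved a multiplier rule for data of this regularity with equality and inequality constraints. Bressan's example [7] shows that for a general closed constraint set such a rule fails with Clarke's normal cone, and hence with the limiting Fréchet cone. It holds with $\bar N_\infty$.

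**Theorem 6.2.** *Let $S\subset M$ be closed and $C\subset\mathbb R^l$ a closed convex cone. Let $\phi$ and $\phi_0$ be defined near $0$ in $C$, with values in $M$ and $\mathbb R$. Assume that $\phi$ is continuous, that $s:=\phi(0)\in S$, and that both maps are differentiable at $0$ relative to $C$, with differentials $L$ and $L_0$.*

*If $0$ is a local minimizer of $\phi_0$ on $\phi^{-1}(S)$, then there are $\lambda\ge0$ and $p\in\bar N_\infty(s;S)$, not both zero, such that*
$$\lambda L_0v+\langle p,Lv\rangle\ge0\qquad\text{for all }v\in C.$$

*Proof.* We may assume that $M=\mathbb R^n$, $s=0$ and $\phi_0(0)=0$. Put
$$\mu(\lambda,p):=\min\{\lambda L_0v+\langle p,Lv\rangle: v\in C,\ |v|\le1\}.$$
Suppose that the conclusion fails. By compactness and homogeneity there is $\eta>0$ with $\mu(\lambda,p)\le-\eta(\lambda+|p|)$ whenever $\lambda\ge0$, $y\in S$, $|y|\le\eta$ and $p\in N_\infty(y;S)$.

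The compact convex set $C_\eta:=\{v\in C:|v|\le1,\ L_0v\le-\eta\}$ is therefore nonempty. For such $p$, the minimax theorem gives
$$\min_{v\in C_\eta}\langle p,Lv\rangle=\sup_{\lambda\ge0}\big(\mu(\lambda,p)+\lambda\eta\big)\le-\eta|p|.$$

For $|w|\le\eta$, let $F_w(y)=LC_\eta+w$ if $|y|<\eta$, and let $F_w(y)$ be the convex hull of this set and $0$ otherwise. Each $F_w$ satisfies (H) and condition (ii.) of Theorem 4.2 with $k=\infty$. So its set $\mathcal P_w(0)$ of viable solutions from $0$ is acyclic.

Fix $t>0$ so small that $t(\|L\|+\eta)<\eta$ and, for all $v\in C_\eta$, we have $|\phi(tv)-tLv|\le\eta t$ and $\phi_0(tv)<0$. By local minimality we may also require $\phi(tv)\notin S$ for all $v\in C_\eta$. Consider the compact set
$$Y:=\{(w,c,v):|w|\le\eta,\ c\in\mathcal P_w(0),\ v\in C_\eta,\ c(t)=t(Lv+w)\}.$$
For fixed $w$, its slice projects onto $\mathcal P_w(0)$ with nonempty convex fibers. The slice is therefore acyclic, by Lemma 2.2(c).

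Apply the coincidence theorem on the ball $|w|\le\eta$ to
$$q_0(w,c,v)=w,\qquad q_1(w,c,v)=\frac{\phi(tv)-tLv}{t}.$$
At a coincidence point, $\phi(tv)=c(t)\in S$. This is a contradiction. $\square$

### 6.3. Continuous controls and stabilization

Consider the control-affine system
$$\dot c=f_0(c)+\sum_{i=1}^lu_if_i(c),\qquad u\in\mathbb U, \tag{6.1}$$
where the $f_i$ are smooth and $\mathbb U\subset\mathbb R^l$ is nonempty, compact and convex. Let $F(m)$ be its set of velocities at $m$.

**Lemma 6.3.** *Let $Y\subset M$. For $m\in Y$, let $\mathcal Q(m)\subset E$ be a compact, totally acyclic set of solutions starting at $m$, depending upper semicontinuously on $m$. Let $Z\subset Y\times C([0,T],M)$ be open and contain $(m,c|_{[0,T]})$ whenever $c\in\mathcal Q(m)$.*

*Then there is a continuous $\kappa:[0,T]\times Y\to\mathbb U$ such that, for each $m\in Y$, the trajectory $c_m$ from $m$ with control $\kappa(\cdot,m)$ exists on $[0,T]$ and satisfies $(m,c_m)\in Z$.*

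*Proof.* Identify measurable controls on $[0,\infty)$ with their primitives. They form a compact convex subset $\mathcal U$ of $C([0,\infty),\mathbb R^l)$, which we give a metric with convex balls. Since (6.1) is affine in $u$, trajectories depend continuously on $(m,u)$. So the set $Z'$ of pairs $(m,u)$ whose trajectory exists on $[0,T]$ and satisfies the condition $Z$ is open.

Let $\Phi(m)$ be the set of controls whose trajectory from $m$ belongs to $\mathcal Q(m)$. The multifunction $\Phi$ has closed graph, so it is upper semicontinuous. The map $\Phi(m)\to\mathcal Q(m)$ is onto by Filippov's lemma, and its fibers are compact and convex. By Lemma 2.2(c), $\Phi(m)$ is totally acyclic. Lemma 2.3 gives a continuous $\sigma:Y\to\mathcal U$ with graph in $Z'$.

Choose a continuous $\varepsilon(m)>0$ such that $(m,u)\in Z'$ whenever $u$ is within $\varepsilon(m)$ of $\sigma(m)$. Continuous controls are dense in $\mathcal U$. So near each point of $Y$, a single continuous control lies within $\varepsilon(m)$ of $\sigma(m)$. A partition of unity combines these controls into the required $\kappa$. $\square$

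**Theorem 6.4.** *For the system (6.1) and a compact set $S$, the following are equivalent:*

(i.) *$h(m,p)\le0$ for all $m\in S$ and $p\in N_{\rm top}(m;S)$.*

(ii.) *For all $\varepsilon,T>0$ there is a continuous $\kappa:[0,T]\times S\to\mathbb U$ such that the trajectory from each $m\in S$ with control $\kappa(\cdot,m)$ exists on $[0,T]$ and stays within $\varepsilon$ of $S$.*

*Proof.* (i.) implies (ii.) by Theorem 4.5 and Lemma 6.3.

(ii.) implies (i.) Let $\sigma_i(m)\in E$ be the trajectory given by (ii.) with $\varepsilon=1/i$ and $T=i$, continued as a constant. The maps $\sigma_i$ are continuous. By compactness of trajectories, every sequence $(m_i,\sigma_i(m_i))$ has a subsequence converging to a point of $\Gamma$. So the graphs of the $\sigma_i$ eventually lie in any given neighborhood of $\Gamma$, and Theorem 4.5 applies. $\square$

**Theorem 6.5.** *Let $\bar m$ be an equilibrium of (6.1) for some $\bar u\in\mathbb U$. Let $V$ and $W$ be continuous, zero at $\bar m$ and positive elsewhere, and let $V$ have compact sublevel sets. Suppose that*
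$$h(m,p)\le-W(m)\qquad\text{for all }m\ne\bar m,\ p\in\partial_{\rm top}V(m). \tag{6.2}$$
*Then there is $\kappa:[0,1]\times M\to\mathbb U$, continuous on $[0,1]\times(M\setminus\{\bar m\})$, such that the sampled feedback*
$$u(t)=\kappa(t-i,c(i)),\qquad i\le t<i+1,\quad i=0,1,\dots,$$
*makes $\bar m$ globally asymptotically stable, with trajectories depending continuously on $c(0)$. In particular, $M$ is contractible.*

*Proof.* At $\bar m$ the inequality in (6.2) holds for every $p$, because $0\in F(\bar m)$. By Theorem 5.1, each $\mathcal M(m,V(m))$ is an $R_\delta$. For $m\neq\bar m$, its elements satisfy the open conditions
$$\max_{[0,1]}V(c(t))<2V(m),\qquad V(c(1))<V(m). \tag{6.3}$$
Lemma 6.3, with $Y=M\setminus\{\bar m\}$, gives a continuous $\kappa$ whose trajectories satisfy (6.3). Set $\kappa(\cdot,\bar m)=\bar u$.

The resulting trajectories on $[0,1]$ depend continuously on $m$. At $\bar m$ this follows from (6.3). In particular, the time-one map $\Psi$ is continuous, and $V\circ\Psi<V$ away from $\bar m$.

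Every cluster point $y$ of an orbit of $\Psi$ satisfies $V(\Psi(y))=V(y)$, so $y=\bar m$. Hence $V\circ\Psi^i$ decreases to zero, uniformly on compact sets by Dini's theorem. Between sampling times, $V(c(t))\le2V(c(i))$. This proves global asymptotic stability. The trajectories, extended by $c(\infty)=\bar m$, form a contraction of $M$. $\square$

The final example shows that (6.2) can hold when Brockett's obstruction [8] rules out continuous time-independent feedback.

**Example 6.6** (The nonholonomic integrator). Consider
$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=yu_1,\qquad |u_1|,|u_2|\le1.$$
Write $a=\sqrt{|z|}$ and put
$$V=|y-a|+2a+|x-2a\operatorname{sgn}z|,\qquad W=\min\{1,V\}.$$
Steer to the origin in three stages, and then remain there:

1. With $u_1=0$, move $y$ to $a$ at unit speed.
2. Apply $u=(-\operatorname{sgn}z,-\tfrac12)$ for time $2a$. This preserves $y=\sqrt{|z|}$ and ends on the $x$-axis.
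3. Move along the $x$-axis to the origin at unit speed.

The durations of the stages are the three terms of $V$, so $V(c(t))=\max\{V(c(0))-t,0\}$. The durations are continuous, and the control of a stage changes sign only where its duration vanishes. So the trajectories depend continuously on the initial point.

They therefore give a continuous family of viable solutions of $\hat F$ in $\operatorname{epi}V$. Lemmas 4.1 and 3.4, with Proposition 3.7, yield (6.2).

**Remark 6.7.** Theorem 6.5 is a sufficient condition, and its feedback uses time and the last sampled state. We do not claim that every system stabilizable in this way has a time-independent function $V$ satisfying (6.2).
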